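# The Approximation Cost of Bootstrapping in Policy Gradient Methods with Aggregated States

Claude

*Autonomous unpublished manuscript*

## Abstract

With a state aggregation whose inherent error is $\epsilon$, stationary points of policy gradient have per-period regret $O(\epsilon)$, whatever the effective horizon $H$. A similar guarantee is known for one-step temporal-difference control. Practical actor-critic methods lie between these two, using $\lambda$-returns with $0<\lambda<1$. This paper shows that they inherit the robustness of neither. For every mixture of multi-step returns, we determine the worst-case regret of the method's rest points up to a universal constant. For $\lambda$-returns with fixed state weights, it is of order $\epsilon(1+\lambda(1-\lambda)H)$. With on-policy weights and an exploratory initial distribution, it is of order $\epsilon(1+\lambda\sqrt{(1-\lambda)H})$, up to a logarithmic factor that we also determine. The square root comes from a new sub-Gaussian bound on the approximation error of on-policy temporal-difference learning. We also show that on-policy natural actor-critic is horizon-free if and only if $1-\lambda=O(1/H)$, and that accurate aggregation of the optimal value function does not protect policy gradient from poor local maxima.

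## 1 Introduction

Policy gradient methods are seldom run on the true gradient. Standard implementations sum rewards for a number of periods and replace the remainder with a learned value function, called the critic. A parameter $\lambda\in[0,1]$ controls how soon this substitution, or *bootstrapping*, occurs (Sutton, 1988; Schulman et al., 2016). At $\lambda=1$ the gradient estimate is unbiased. At $\lambda=0$ it is a one-step temporal-difference (TD) estimate. The usual view is that raising $\lambda$ buys robustness to approximation error at the price of variance.

State aggregation is a setting in which both endpoints are understood. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. Russo (2020) showed that every stationary point of policy gradient has per-period regret at most $2\epsilon_\phi$, where $\epsilon_\phi$ measures the variation of state-action values within a segment of the partition. Approximate policy iteration can lose order $H\epsilon_\phi$ with the same representation. Van Roy (2006) had proved a horizon-free bound for on-policy fixed points of one-step TD. Russo asked whether the two theories can be formally connected, and whether his guarantee survives when only the optimal value function is well approximated.

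One would expect a horizon-free bound for all $\lambda$, with these two results as special cases. We show that there is no such bound, and find what replaces it. The table gives the worst-case ratio of per-period regret to $\epsilon_\phi$, for fixed $\lambda$ and large $H$. It suppresses logarithms and assumes each segment has initial probability at least $1/\mathrm{poly}(H)$.

| | $\lambda=0$ | $0<\lambda<1$ | $\lambda=1$ |
|---|---|---|---|
| Rest points, fixed weights | $1$ | $H$ | $1$ |
| Natural actor-critic, fixed weights | $1$ | $H$ | $1$ |
| Rest points, on-policy weights | $1$ | $\sqrt H$ | $1$ |
| Natural actor-critic, on-policy weights | between $H^{1/4}$ and $\sqrt H$ | $\sqrt H$ | $1$ |

The main result, Theorems 1 and 5, is sharp simultaneously in the discount factor, the initial coverage and the mixture of multi-step returns. It has three notable consequences.

First, robustness is not monotone in the lookahead. Two-step returns have better policy evaluation bounds than one-step returns, yet their rest points can be worse by a factor that grows without bound in $H$.

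Second, on-policy weighting exactly halves the exponent of the horizon. Theorem 3 shows that the error of an on-policy critic has sub-Gaussian tails, so a rarely visited segment pays only logarithmically for its rarity.

Third, on-policy weights and small policy updates, the two ingredients highlighted by Russo, do not give a horizon-free guarantee once the critic bootstraps. Theorem 7 shows this even at $\lambda=0$, where every rest point is good.

Theorem 9 answers Russo's second question in the negative. It places Van Roy's bound in a family whose additional error term is linear in $\lambda$, and shows that this term is necessary.

The scope is that of the earlier work. Aggregation is hard, critics are computed exactly, and statistical error is ignored. One exponent, in the lower left of the table, remains undetermined.

**Further discussion of related literature.** For a fixed policy, the sup-norm error of aggregated TD($\lambda$) is known to be $O((1+(1-\lambda)H)\epsilon_\phi)$ (Tsitsiklis and Van Roy, 1996; Lin et al., 2020). On-policy weights give a square-root factor in mean square (Tsitsiklis and Van Roy, 1997; see Yu and Bertsekas, 2010, for the sharpened form). Converting that bound to one at a given segment costs the inverse square root of the segment's probability. Theorem 3 replaces this by the square root of a logarithm.

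Cayci et al. (2022) analyze natural actor-critic with a multi-step critic under partial observability. Their upper bound involves a concentrability coefficient, and its approximation terms improve with the lookahead. Gözel (2026) computes the equilibria of $\lambda$-return actor-critic in a particular partially observed control problem. The bias of TD under aliasing goes back to Singh et al. (1994). I am not aware of earlier matching bounds on the resulting decision loss.

Dong et al. (2019, 2022) obtain horizon-free guarantees from the optimal value function alone, using optimistic Q-learning. Eberhard et al. (2026) weaken the conditions under which a variant of Q-learning finds the best aggregated policy. Those algorithms use one-step backups.

## 2 Problem formulation

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, rewards $r$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Distributions are row vectors and functions are column vectors. Let $P_a$ and $P_\pi$ be the transition matrices of an action $a$ and a stationary randomized policy $\pi$.

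**Value functions.** We write $V_\pi,Q_\pi$ for the discounted value functions of $\pi$, and $V^*,Q^*$ for those of an optimal policy $\pi^*$. The Bellman operator of $\pi$ is $T_\pi V=r_\pi+\gamma P_\pi V$.

**Occupancies and regret.** The objective is $J(\pi)=(1-\gamma)\rho V_\pi$. The discounted occupancy measure $\eta_\pi$ solves

$$\eta_\pi=(1-\gamma)\rho+\gamma\,\eta_\pi P_\pi. \tag{1}$$

The per-period regret of $\pi$ is

$$R(\pi)=(1-\gamma)\|V^*-V_\pi\|_\infty\ \ge\ J(\pi^*)-J(\pi).$$

## 3 State aggregation and bootstrapped critics

An aggregation $\phi$ partitions $\mathcal S$ into segments $\mathcal S_i$. Let $\Pi_\phi$ be the set of policies that are constant on segments. We assume $\rho_{\min}=\min_i\rho(\mathcal S_i)>0$ and put

$$L=\log(eH/\rho_{\min}).$$

**Definition 1** (Russo, 2020). The inherent aggregation error $\epsilon_\phi$ is the largest value of $|Q_\pi(s,a)-Q_\pi(s',a)|$ over $\pi\in\Pi_\phi$, actions $a$, and states $s,s'$ in a common segment.

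For $\pi\in\Pi_\phi$, the function $V_\pi$ then also varies by at most $\epsilon_\phi$ on each segment.

**Multi-step returns.** A *lookahead* is a random variable $N\in\{1,2,\dots,\infty\}$ independent of the trajectory. With $\gamma^\infty=0$, define

$$\beta=\mathbb E[\gamma^N],\qquad \kappa=\frac{\beta}{1-\beta},\qquad p=\mathbb P(N\ge2).$$

Thus $\kappa$ is the expected discounted number of times the method bootstraps, and $1+\kappa\le H$. The $\lambda$-return has $\mathbb P(N>n)=\lambda^n$, so

$$p=\lambda,\qquad \kappa=\gamma(1-\lambda)H.$$

The $n$-step return has $N=n$. The Monte Carlo return has $N=\infty$ and $\kappa=0$.

**The critic.** Let $w$ be a distribution giving positive mass to each segment. Let $\Phi$ replace a function by its $w$-weighted average on each segment. We consider *fixed* weights and *on-policy* weights $w=\eta_\pi$. For $\pi\in\Pi_\phi$, the critic $v$ and the action scores $q$ are defined by

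$$G=\sum_{t<N}\gamma^t r(s_t,a_t)+\gamma^N v(s_N),\qquad v=\Phi\,\mathbb E^\pi[G\mid s_0=\cdot\,],\qquad q(\cdot,a)=\Phi\,\mathbb E^\pi[G\mid s_0=\cdot\,,a_0=a].$$

The equation for $v$ is a $\beta$-contraction, so it has a unique solution. For the $\lambda$-return, $v$ is the TD($\lambda$) fixed point and $q-v$ is the mean of the generalized advantage estimate.

Let $\Gamma_a f(s)=\mathbb E^\pi[\gamma^Nf(s_N)\mid s_0=s,a_0=a]$, and define $\Gamma$ in the same way with $a_0\sim\pi$. In terms of the critic's error $d=v-V_\pi$,

$$v=\Phi(V_\pi+\Gamma d),\qquad q(\cdot,a)=\Phi\big(Q_\pi(\cdot,a)+\Gamma_a d\big),\qquad v=\sum_a\pi(\cdot,a)\,q(\cdot,a). \tag{2}$$

**The actor.** An actor moves probability toward actions with higher scores.

**Definition 2.** A policy $\pi\in\Pi_\phi$ is a *rest point* if its scores satisfy $q(s,a)\le v(s)$ for all $s,a$.

With $N=\infty$ and on-policy weights, the policy gradient theorem identifies rest points with the stationary points of $J$ on $\Pi_\phi$. Rest points always exist by Kakutani's theorem, since $q$ is continuous in $\pi$ (compare de Farias and Van Roy, 2000).

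An actor need not converge, so we also study a specific algorithm. *Natural actor-critic* is the natural policy gradient method (Kakade, 2002) with $q$ in place of $Q_\pi$. We take infinitesimal steps, so that no loss can be blamed on the stepsize:

$$\pi_t(s,a)\propto e^{\theta_t(s,a)},\qquad \dot\theta_t=q_t. \tag{3}$$

Here $q_t$ is the score function of $\pi_t$, and $\theta_0$ is finite and constant on segments. The limiting regret is

$$\bar R=\limsup_{t\to\infty}\ \max_s\ \frac{1-\gamma}{t}\int_0^t\big(V^*(s)-V_{\pi_u}(s)\big)\,du.$$

## 4 Approximation via actor-critic methods

Define

$$B=\begin{cases}\kappa&\text{for fixed weights},\\ \min\{\kappa,\sqrt{\kappa L}\}&\text{for on-policy weights}.\end{cases}$$

**Theorem 1** (Quality of rest points). *For every lookahead, every rest point $\pi$ satisfies*

$$R(\pi)\le\min\{2+4B,\ 6+2pB\}\,\epsilon_\phi .$$

At $N=\infty$ this is Russo's bound $2\epsilon_\phi$. At $N=1$ it is horizon-free because $p=0$. Theorem 5 shows that the order $1+pB$ is correct for every lookahead.

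**Theorem 2** (Natural actor-critic). *From any initialization, $\bar R\le(2+4B)\epsilon_\phi$. With fixed weights, also $\bar R\le(6+2pB)\epsilon_\phi$.*

Both results rely on the following bound for policy evaluation.

**Theorem 3** (On-policy errors are sub-Gaussian). *Fix $\pi\in\Pi_\phi$ and let $\bar d=\Phi d$. For any weights, $\|\bar d\|_\infty\le\kappa\epsilon_\phi$. If $\gamma wP_\pi\le w$, as holds for $w=\eta_\pi$, then*

$$\log\sum_s w(s)e^{t\bar d(s)}\le 1+\frac{\kappa t^2\epsilon_\phi^2}{8}\qquad\text{for all }t\in\mathbb R, \tag{4}$$

*and on each segment $\mathcal S_i$,*

$$|\bar d|\le\epsilon_\phi\sqrt{\frac\kappa2\log\frac{e}{w(\mathcal S_i)}}. \tag{5}$$

*In particular, $\|d\|_\infty\le(1+B)\epsilon_\phi$ under either weighting.*

*Proof.* By (2), $\bar d=\Phi\Gamma d$. On each segment, $d-\bar d=\Phi V_\pi-V_\pi$ has $w$-mean zero and ranges over an interval of length at most $\epsilon_\phi$. Hence $\|\bar d\|_\infty\le\beta(\|\bar d\|_\infty+\epsilon_\phi)$, which is the first claim. It also settles the case $\beta=0$, so assume $\beta>0$.

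Let $\psi(t)$ be the left side of (4). Iterating $\gamma wP_\pi\le w$ gives $w\Gamma\le w$. Also $w\Phi=w$. The matrix $\Phi\Gamma/\beta$ is stochastic and maps $d$ to $\bar d/\beta$. Jensen's inequality, followed by Hoeffding's lemma on each segment, gives

$$w\,e^{t\bar d/\beta}\ \le\ \frac1\beta\,w\Phi\Gamma e^{td}\ \le\ \frac1\beta\,w\,e^{td}\ \le\ \frac1\beta\,e^{t^2\epsilon_\phi^2/8}\;w\,e^{t\bar d}.$$

That is,

$$\psi(t/\beta)\le\psi(t)+t^2\epsilon_\phi^2/8+\log(1/\beta).$$

Since $\psi$ is convex and $\psi(0)=0$, we also have $\psi(t/\beta)\ge\psi(t)/\beta$. Using $1/\beta=1+1/\kappa$,

$$\psi(t)\le\kappa t^2\epsilon_\phi^2/8+\kappa\log(1+1/\kappa),$$

which implies (4).

For $s\in\mathcal S_i$ we have $t\bar d(s)+\log w(\mathcal S_i)\le\psi(t)$. Optimizing over $t$ of each sign gives (5). Finally, (1) gives $\gamma\eta_\pi P_\pi\le\eta_\pi$ and $\eta_\pi(\mathcal S_i)\ge\rho_{\min}/H$. ∎

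**Proof of Theorems 1 and 2.** The next lemma treats both theorems together. Part (a) is the argument of Even-Dar et al. (2009) and Agarwal et al. (2021). Part (b) supplies the factor $p$.

**Lemma 4.** *Let $\langle\cdot\rangle$ denote an average over policies in $\Pi_\phi$, each with its own critic and scores. Suppose every critic has $\|d\|_\infty\le D$, and $\langle q(s,a)-v(s)\rangle\le\zeta$ for all $s,a$. Then, at every state:*

*(a) $(1-\gamma)\langle V^*-V_\pi\rangle\le\zeta+2\epsilon_\phi+2\beta D$.*

*(b) If all the critics use the same weights, $(1-\gamma)\langle V^*-V_\pi\rangle\le\zeta+4\epsilon_\phi+2pD$.*

*Proof.* (a) By (2), both $|q-Q_\pi|$ and $|v-V_\pi|$ are at most $\epsilon_\phi+\beta D$. Hence

$$\langle Q_\pi(s,a)-V_\pi(s)\rangle\le\zeta+2\epsilon_\phi+2\beta D.$$

Now average the identity $V^*-V_\pi=(I-\gamma P_{\pi^*})^{-1}(T_{\pi^*}V_\pi-V_\pi)$.

(b) Let $\mu\in\Pi_\phi$ be a rest point for the Monte Carlo return. By (a), $R(\mu)\le2\epsilon_\phi$.

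The one-step backup of $v$ is

$$\Phi\big(r(\cdot,a)+\gamma P_av\big)=\Phi\big(Q_\pi(\cdot,a)+\gamma P_ad\big).$$

It differs from $q(\cdot,a)$ by at most $2pD$, because $\gamma^Nd(s_N)=\gamma d(s_1)$ when $N=1$. Put $u=\langle v\rangle$. The operator $\Phi$ is common to all terms of the average, and $\mu$ is constant on segments. Therefore

$$\Phi T_\mu u\le u+\zeta+2pD.$$

Let $z=\max_s(V_\mu(s)-u(s))$. By monotonicity,

$$\Phi T_\mu u\ge\Phi V_\mu-\gamma z\ge V_\mu-\epsilon_\phi-\gamma z.$$

The last two displays give $(1-\gamma)z\le\epsilon_\phi+\zeta+2pD$.

Theorem 3 gives $(1-\gamma)\|d\|_\infty\le(1-\gamma)(1+\kappa)\epsilon_\phi\le\epsilon_\phi$. The result follows from the decomposition

$$\langle V^*-V_\pi\rangle=(V^*-V_\mu)+(V_\mu-u)+\langle d\rangle. \qquad∎$$

Take $D=(1+B)\epsilon_\phi$. Since $\beta\le\min\{1,B\}$, we have $2\beta D\le4B\epsilon_\phi$. Theorem 1 is Lemma 4 for a single policy, with $\zeta=0$.

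For Theorem 2, equations (2) and (3) give $\frac{d}{dt}\log\pi_t(s,a)=q_t(s,a)-v_t(s)$. The time average over $[0,t]$ therefore satisfies the lemma with $\zeta=t^{-1}\max_{s,a}\log(1/\pi_0(s,a))$, which tends to zero. ∎

## 5 Horizon dependent per-period regret under bootstrapping

Throughout this section, fix any $\gamma$, any lookahead, any $\epsilon>0$ and any $L_0\ge4\log(eH)$. Put

$$B_0=\min\{\kappa,\sqrt{\kappa L_0}\}.$$

**Theorem 5** (Matching lower bound). *There is a two-action instance with $\epsilon_\phi=\epsilon$ and $L\le L_0$ that has an on-policy rest point $\pi$ with*

$$R(\pi)\ge(1+pB_0)\,\epsilon/5000 .$$

*Natural actor-critic started from the uniform policy converges to $\pi$. There is also an instance with $\epsilon_\phi=\epsilon$ and fixed weights for which the same conclusions hold with $\kappa$ in place of $B_0$.*

The construction has two parts. The first makes the critic overestimate the value of a region that contains no decisions. The second turns this one-time error into a loss in every period.

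**The ladder.** Let $M$ be an integer with $1\le M\le\kappa/12$. Put

$$\alpha=12M/\kappa\le1,\qquad K=\min\{M,1/\alpha\}.$$

For $j=0,\dots,M$, *rung $j$* consists of two states, one in segment $j$ and one in segment $j+1$. At either state, every action earns $(1-\gamma)\epsilon j$ and moves to a uniformly random state of the same rung.

Rung $j$ has true value $\epsilon j$, so the aggregation error of the ladder is $\epsilon$. The true process never leaves its rung. The aggregated process climbs.

**Lemma 6.** *Suppose that, up to normalization, each state of rung $j$ has weight $m_j/2$, where $m_j=e^{\alpha j}$ for $j\ge1$ and $1\le m_0\le1+K$. Let $g$ be $\beta$ times the average of $v$ over rung $0$. Then $g\ge\epsilon M/11$.*

*Proof.* Write $v_i$ for the critic on segment $i$. The expected target from rung $j$ is

$$g_j=(1-\beta)\epsilon j+\beta(v_j+v_{j+1})/2,$$

and $g=g_0$. In turn, $v_i$ is the average of $g_{i-1}$ and $g_i$ with weights $m_{i-1}$ and $m_i$, where $m_{-1}=m_{M+1}=0$. Thus

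$$g_j=(1-\beta)\epsilon j+\beta\sum_kW(j,k)g_k$$

for the birth-death kernel on $\{0,\dots,M\}$ with

$$W(j,j\pm1)=\frac{m_{j\pm1}}{2(m_j+m_{j\pm1})}.$$

It follows that $g=\epsilon\,\mathbb E X_\tau$. Here $X$ is this chain started at $0$, and $\tau$ is independent of it with $\mathbb P(\tau\ge n)=\beta^n$.

The chain is reversible with respect to $m$. For $j<M$,

$$m_jW(j,j+1)\ge\frac{e^{\alpha j}}4,\qquad m_0+\dots+m_j\le\frac1\alpha+\frac{e^{\alpha j}}{1-e^{-\alpha}}\le\frac{3e^{\alpha j}}\alpha .$$

The birth-death formula for the hitting time $\tau_M$ of $M$ (Levin and Peres, 2017, §2.5) gives

$$\mathbb E\tau_M=\sum_{j<M}\frac{m_0+\dots+m_j}{m_jW(j,j+1)}\le\frac{12M}\alpha=\kappa .$$

By Jensen's inequality, $\mathbb P(\tau\ge\tau_M)=\mathbb E\beta^{\tau_M}\ge\beta^\kappa\ge1/e$.

The chain is stochastically monotone, since $W(j,j+1)+W(j+1,j)=1/2$. Started at $M$, its mean is therefore always at least the stationary mean. The weights $e^{\alpha j}$, $0\le j\le M$, have mean index at least $M/2$ and total mass greater than $K$. Adding mass at most $K$ at zero leaves a stationary mean of at least $M/4$.

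Since $\tau$ is memoryless, $\mathbb EX_\tau\ge M/(4e)\ge M/11$. ∎

**Example 1.** Add to the ladder an absorbing *sink* with zero reward, in its own segment. Add also a decision segment $\{c,c'\}$ with two actions.

- `Stay` earns $\delta=p\epsilon M/200$ and moves to $c'$.
- `Exit` earns zero. From $c$ it moves to a uniformly random state of rung $0$. From $c'$ it moves to the sink.

The initial distribution is proportional to $e^{\alpha j}/2$ on each state of rung $j$, to $1$ on the sink, and to $K$ on each of $c,c'$.

Rung $0$ and the sink both have value zero. So $Q_\pi(c,\cdot)=Q_\pi(c',\cdot)$ for every policy, and $\epsilon_\phi=\epsilon$. Always staying is optimal, and always exiting has regret $\delta$.

*Proof of Theorem 5.* First suppose $pB_0\le2400$. Take two states in a single segment, with uniform initial distribution, uniform transitions, and $r(s,a)=\epsilon\mathbf 1\{a=s\}$. Here $\epsilon_\phi=\epsilon$ and $L=\log(eH)$. Every aggregated policy is a rest point and has regret at least $\epsilon/2$, which suffices.

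Otherwise, use Example 1 with $M=\lfloor B_0/12\rfloor\ge B_0/24$. The initial weights sum to at most $5Me^{\alpha M}$, and each segment has weight at least $1/2$. Since $10M\le H$ and $\alpha M\le L_0/12$,

$$L\le1+2\log H+L_0/12\le L_0 .$$

Consider a policy that stays with probability $x\le1/2$. In the units of the initial weights, rung $j\ge1$ has occupancy $e^{\alpha j}$ and rung $0$ has occupancy $1+\gamma(1-x)K$. Each is split equally between the two states of the rung, so Lemma 6 applies.

By (1), the share of $c$ in the occupancy of its segment is $h=(1-\gamma x)/2\ge1/4$. The critic's error takes a common value $d_c$ at $c$ and $c'$, and is zero at the sink. Equation (2) gives

$$q(\texttt{Exit})=hg,\qquad q(\texttt{Stay})=\frac{\delta}{1-\gamma x}+\chi d_c,\qquad d_c=(1-x)hg+x\chi d_c,$$

where $\chi=\mathbb E[\gamma^Nx^{N-1}]\le1-p/2$. The last equation implies $0\le d_c\le hg$. Hence

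$$q(\texttt{Exit})-q(\texttt{Stay})\ \ge\ \frac{phg}2-2\delta\ \ge\ p\epsilon M\Big(\frac1{88}-\frac1{100}\Big)>0,$$

uniformly over $x\in[0,1/2]$.

In every other segment the two actions are identical. So $x=0$ is a rest point, and (3) converges to it from the uniform policy. Its regret is $\delta\ge pB_0\epsilon/4800$, which exceeds the stated bound.

For fixed weights, repeat the argument with $\kappa$ in place of $B_0$, taking $w$ to be the initial distribution above. In Example 1 we then have $m_0=1$ and $h=1/2$. ∎

**Remark 1** (Regret from the initial distribution). The loss is not confined to unlikely starting states. For $\kappa\ge12$, take $M=\lfloor\sqrt{\kappa/12}\rfloor$. Then $\alpha M\le1$ and $K=M$, so the decision segment has initial probability at least $1/7$. With on-policy weights, $J(\pi^*)-J(\pi)$ is therefore of order $p\sqrt\kappa\,\epsilon$. With fixed weights, $\rho$ does not affect the critic, and $J(\pi^*)-J(\pi)$ can be made of order $p\kappa\epsilon$.

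### Brittle behavior even with one-step returns

At $N=1$, Example 1 produces no loss and all rest points are good. On-policy natural actor-critic can nevertheless perform poorly forever.

**Theorem 7.** *For every lookahead, including $N=1$, there are a two-action instance with $\epsilon_\phi=\epsilon$ and $L\le L_0$, and an initialization, for which on-policy natural actor-critic has*

$$\bar R\ge\sqrt{B_0}\,\epsilon/5000 .$$

Together with Theorem 2, this gives a characterization.

**Corollary 8.** *Over any family of discount factors and lookaheads, on-policy natural actor-critic satisfies $\bar R\le C\epsilon_\phi$ for all instances and initializations, with a single constant $C$, if and only if $\kappa$ is bounded. For $\lambda$-returns, this means $1-\lambda=O(1-\gamma)$.*

The example uses two decisions that cycle like the players of matching pennies (see Hofbauer and Sigmund, 1998). They shift the weights within two other segments. As a result, the critic always predicts that staying leads more often to whichever of those segments it currently values less.

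**Example 2.** Take the ladder with $M\ge2^{14}$, and the sink. Put $\omega=64/\sqrt M\le1/2$ and $\delta=\epsilon/(4\omega)$. Add the following twelve states, each with initial weight $K/3$. The indices $i,j,b$ range over $\{-1,+1\}$.

*Decision states.* There are two segments $C_i=\{c_i^{-1},c_i^{+1}\}$. At $c_i^b$:

- `Exit` earns zero. It moves to a uniformly random state of rung $0$ if $b=i$, and to the sink otherwise.
- `Stay` earns $\delta$ and moves to $c_j^{-j}$ with probability $(1-\omega jb)/2$.

*Absorbing states.* For $k=1,2$, the segment $Z_k=\{z_k^{-1},z_k^0,z_k^{+1}\}$ consists of absorbing states with values $-\epsilon/2$, $0$ and $\epsilon/2$.

*Cycling states.* Each of $o_1,o_2$ is its own segment. At $o_k$, action $b$ earns $-(\gamma-\beta)b\epsilon/4$ and moves to $z_k^b$ with probability $1/2$. In addition:

- At $o_1$, action $+1$ moves to $z_2^0$ with probability $1/4$.
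- At $o_2$, action $-1$ moves to $z_1^0$ with probability $1/4$.
- At $o_1$, action $b$ moves to each of $c_{-1}^b$ and $c_{+1}^b$ with probability $1/8$.

All remaining probability goes to the sink.

*Proof of Theorem 7.* Let $M=\lfloor B_0/12\rfloor$. If $M<2^{14}$, the two-state instance in the proof of Theorem 5 suffices. Otherwise use Example 2, and note that $\gamma\ge\beta\ge12/13$. The initial weights sum to at most $7Me^{\alpha M}$ and each segment has weight at least $1/3$. So $L\le2\log(eH)+L_0/12\le L_0$.

*Step 1: the aggregation error.* Only the segments $C_i$ need checking. There, `Exit` has value zero. For $\pi\in\Pi_\phi$, let $U_j=V_\pi(c_j^{-j})\ge0$. If $U_j\ge U_{-j}$, then

$$U_j\le Q_\pi(c_j^{-j},\texttt{Stay})\le\delta+U_j-\frac{1-\omega}2(U_j-U_{-j}).$$

Hence $|U_{+1}-U_{-1}|\le4\delta$. The values of `Stay` at the two states of $C_i$ differ by $\gamma\omega|U_{+1}-U_{-1}|\le\epsilon$. Thus $\epsilon_\phi=\epsilon$.

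*Step 2: a periodic orbit.* Let $x_i$ be the probability of staying in $C_i$. Put

$$u_k=\theta(o_k,+1)-\theta(o_k,-1),\qquad \sigma_k=\pi(o_k,+1)-\pi(o_k,-1)=\tanh(u_k/2).$$

In the coordinates $(u,x)$, equation (3) reads

$$\dot u_k=q(o_k,+1)-q(o_k,-1),\qquad \dot x_i=-x_i(1-x_i)\big(q(C_i,\texttt{Exit})-q(C_i,\texttt{Stay})\big).$$

The scores are rational in $\pi$ with denominators that do not vanish on $\Pi_\phi$. The vector field therefore extends smoothly across the invariant plane $x=0$. We first work on that plane.

Since the states of $Z_k$ are absorbing, $v(Z_k)$ is the occupancy-weighted average of their values. Equation (1) gives

$$v(Z_2)=\frac{\gamma\epsilon\sigma_2}{4n_1(u_1)},\qquad v(Z_1)=\frac{\gamma\epsilon\sigma_1}{4n_2(u_2)},$$

where

$$n_1=3+\tfrac\gamma2+\tfrac\gamma4\pi(o_1,+1),\qquad n_2=3+\tfrac\gamma2+\tfrac\gamma4\pi(o_2,-1).$$

The move from $o_k$ to $z_k^b$, together with the reward at $o_k$, contributes $\beta v(Z_k)/2$ to the score of either action. The moves from $o_1$ to decision states also contribute equally to both actions. Indeed, each action enters each $C_i$ with probability $1/8$, and exactly one of the two entries exits to the ladder.

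Only the moves to $z_2^0$ and $z_1^0$ remain. With $k_0=\beta\gamma\epsilon/16$,

$$\dot u_1=\frac{k_0\sigma_2}{n_1(u_1)},\qquad \dot u_2=-\frac{k_0\sigma_1}{n_2(u_2)}.$$

This system conserves

$$F(u)=\sum_{k=1}^2\int_0^{u_k}\tanh(t/2)\,n_k(t)\,dt.$$

The function $F$ is coercive and its only critical point is the origin. All other orbits are therefore periodic. Over one period,

$$\int\sigma_1\,dt=-\frac1{k_0}\oint n_2(u_2)\,du_2=0.$$

A large orbit crosses the strip $|u_1|\le3$ twice per period, with $|\dot u_1|$ bounded away from zero there. Its period tends to infinity with its size, because the speed is bounded. Outside the strip, $\sigma_1^2>0.8$. We may thus fix an orbit on which $\sigma_1$ has time average zero and $\sigma_1^2$ has time average at least $1/2$.

*Step 3: exiting is preferred on average.* On the plane $x=0$, the share of $c_i^b$ in the occupancy of $C_i$ is $(1+by)/2$, where $y=\gamma\sigma_1/(16+\gamma)$. The occupancy of rung $0$ is the constant

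$$1+\gamma(K/3)(2+\gamma/8)\le1+K.$$

So $g$ is constant along the orbit, and $g\ge\epsilon M/11$ by Lemma 6. We have

$$v(C_i)=q(C_i,\texttt{Exit})=g(1+iy)/2.$$

After `Stay`, the next exit leads to the sink. Only the event $N=1$ contributes a bootstrapped value, and

$$q(C_i,\texttt{Stay})=\delta+\gamma(1-p)\sum_j\frac{1-\omega jy}2\cdot\frac{g(1+jy)}2\ \le\ \delta+\frac{g(1-\omega y^2)}2 .$$

The score of `Exit` minus that of `Stay` is therefore at least $g(iy+\omega y^2)/2-\delta$. Since $\gamma/(16+\gamma)\ge1/19$, its time average is at least

$$\frac{\epsilon M\omega}{22\cdot2\cdot19^2}-\delta=\epsilon\sqrt M\Big(\frac{64}{15884}-\frac1{256}\Big)>0 \tag{6}$$

in both segments.

*Step 4: a valid initialization.* Consider the flow over one period, at a point of the orbit. Its derivative is block triangular. By (6), the $x$-block is diagonal with entries in $(0,1)$. Both eigenvalues of the $u$-block equal one, since the flow direction and $F$ are preserved.

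The stable manifold theorem (Shub, 1987) provides a local manifold of points whose iterates converge to the fixed point. It is tangent to the invariant subspace of the eigenvalues inside the unit circle. That subspace is complementary to the plane $x=0$, so the manifold is locally a graph over $x$. It therefore contains a point with both $x_i>0$.

This point is an admissible initialization of (3), and from it $x(t)\to0$. The values of the decision states then tend to zero, while their optimal value is $\delta H$. Hence

$$\bar R\ge\delta=\epsilon\sqrt M/256\ge\sqrt{B_0}\,\epsilon/5000. \qquad∎$$

## 6 What separates the two endpoints? Approximating only the optimal value function

Let $\epsilon^*$ be the largest variation of $Q^*(\cdot,a)$ on a segment. Let $\Delta=\max_{s,a}(V^*(s)-Q^*(s,a))$ be the largest action gap. Put

$$\Lambda=\frac{\gamma-\beta}{1-\beta},$$

which equals $\gamma\lambda$ for the $\lambda$-return.

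**Theorem 9.** *Every on-policy rest point $\pi$ satisfies*

$$J(\pi^*)-J(\pi)\le\epsilon^*+2\Lambda\Delta .$$

*Conversely, if $\Lambda>1-\gamma$, there is a three-state instance with $\epsilon^*=0$ and $\Delta=1$ that has an on-policy rest point with $J(\pi^*)-J(\pi)\ge\Lambda/2$. When $N=\infty$, this rest point is a strict local maximum of $J$ on $\Pi_\phi$.*

At $N=1$ we have $\Lambda=0$, and the theorem is a state-action version of the bound of Van Roy (2006). The identity $\nu d=0$ below extends his on-policy averaging argument. At $N=\infty$ and $\gamma>1/2$, policy gradient can be trapped at regret $\gamma/2$ although $Q^*$ is represented exactly.

*Proof.* Let $\ell=\mathbb E\sum_{1\le t<N}\gamma^t=(\gamma-\beta)H$, so that $\Lambda=\ell/(1+\ell)$. Telescoping the Bellman equation gives

$$\mathbb E[G\mid s,a]=Q^*(s,a)-\mathbb E\sum_{1\le t<N}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big)-\mathbb E\,\gamma^N(V^*-v)(s_N).$$

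Let $z=\max_s(V^*(s)-v(s))$. If $a$ is optimal at $s$, the rest point condition gives

$$v(s)\ge q(s,a)\ge V^*(s)-\epsilon^*-\ell\Delta-\beta z.$$

Hence $(1-\beta)z\le\epsilon^*+\ell\Delta$.

Put $\nu=\eta_\pi-\eta_\pi\Gamma$. It has total mass $1-\beta$, and $\nu\ge(1-\gamma)\rho$ by (1). Multiplying $\Phi d=\Phi\Gamma d$ by $\eta_\pi$ gives $\nu d=0$. Therefore

$$J(\pi^*)-J(\pi)\le\nu(V^*-V_\pi)=\nu(V^*-v)\le\epsilon^*+\ell\Delta.$$

Every policy has regret at most $\Delta$, and $\min\{\ell,1\}\le2\Lambda$. This proves the upper bound.

For the converse, take segments $\{1\}$ and $\{2,3\}$, with $\rho=(1/4,3/4,0)$. Choose $c\in(0,1)$ so that $f=1-\gamma+\gamma c$ lies in $(2\Lambda/3,\Lambda)$. There are two actions.

- `Good` earns zero and moves to state $3$.
- `Bad` earns $-c$ at state $1$ and $-1$ elsewhere. Its transitions are $1\to1$, $2\to1$ and $3\to3$.

Then $V^*=0$ and $Q^*=r$, so $\epsilon^*=0$ and $\Delta=1$.

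The policy that always plays `Bad` never visits state $3$. Its critic equals $-cH$ on the first segment and $-fH\le-cH$ on the second. These are also the scores of `Bad`. The score of `Good` is $-\ell-\beta fH$ on both segments. This is strictly below $-fH$, because

$$(1-\beta)fH=(1+\ell)f<\ell.$$

The policy is therefore a rest point, and $J(\pi^*)-J(\pi)\ge3f/4\ge\Lambda/2$.

When $N=\infty$, these strict inequalities make every nonzero feasible directional derivative of $J$ negative, so the policy is a strict local maximum. The inequalities also persist when $\rho(3)$ is small and positive. ∎

### Discussion

The endpoints are robust for different reasons. Monte Carlo scores are accurate. One-step scores may be far from accurate, but they are the exact action values of a single aggregated model. Their errors cancel along the path of any comparison policy in that model.

An intermediate lookahead has neither property. In Example 1, exiting now is evaluated at the segment's average state, while exiting one period later is evaluated partly at the state actually reached. The discrepancy is a fraction $p$ of the critic's error. In Example 2 with $N=1$, each model is internally consistent, but the model changes with the policy.

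**Remark 2** (Approximate value iteration). With $N=1$ and fixed weights, the rest points are the aggregated greedy policies at the fixed point of aggregated Q-value iteration. Theorem 1 shows that they are horizon-free in terms of $\epsilon_\phi$. This does not conflict with Van Roy's lower bound for fixed weights, which measures error at the optimal value function only. Comparisons between policy gradient and value iteration thus depend on which error measure is used.

**Remark 3** (A repair). Suppose the critic is fitted to Monte Carlo returns, and only the actor's scores bootstrap. Then $\|d\|_\infty\le\epsilon_\phi$, so $|q-Q_\pi|\le2\epsilon_\phi$ for any lookahead. The proof of Lemma 4(a), with $\sum_a\pi(\cdot,a)q(\cdot,a)$ in place of $v$, bounds the regret of rest points and of natural actor-critic by $4\epsilon_\phi$. Yuan et al. (2025) proposed this decoupling on empirical grounds. Theorem 5 shows that it removes a horizon factor that is really present.

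## 7 Conclusion

The horizon-free guarantees for policy gradient and for one-step TD control are the two ends of a curve that is large in between. For rest points, its height is $1+pB$, up to a universal constant, for every mixture of multi-step returns. For on-policy natural actor-critic, only critics that bootstrap a bounded number of times per effective horizon retain the approximation benefit of policy gradient.

Two questions remain. For on-policy natural actor-critic, the worst-case ratio $\bar R/\epsilon_\phi$ lies between the orders $1+pB+\sqrt B$ and $1+B$. These agree when $p$ is bounded away from zero, but I have not determined the exponent for one-step returns. Also, the proof of Theorem 3 uses the fact that aggregation is a conditional expectation. It would be valuable to know which other architectures have on-policy errors with comparably light tails.
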